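# THE SLOWEST SUSTAINED RATE OF THE AUGMENTED LAGRANGE METHOD FOR NONDEGENERATE SECOND-ORDER CONE COUPLED CONSTRAINED VARIATIONAL INEQUALITIES IN NINE OR MORE VARIABLES

Claude

*Autonomous unpublished manuscript*

**Abstract:** We strengthen the convergence theorem of Wang, Wang, Sun, Sun and Yuan for the augmented Lagrange method applied to second-order cone coupled constrained variational inequalities. The mapping is continuous and monotone, the constraint function is symmetric, differentiable and cone-convex, and a KKT pair exists. No error bound is assumed. For every $\beta<\theta_d$, we prove that the residual falls below $k^{-\beta}$ in every sufficiently late range $T\le k\le T^\Lambda$, where $\Lambda=\Lambda(d,\beta)$. The exponent $\theta_d>1/2$ is explicit, and $d$ is the number $n$ of variables plus the degeneracy of the constraints at the limit. For nondegenerate constraints and every $n\ge 9$, matching examples show that $\theta_n$ is the exact exponent. For $n\geq 3$, no exponent above $1/2$ can be guaranteed at all large $k$.

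**Key words:** *coupled constraints, second-order cone, augmented Lagrange method, proximal point algorithm, exact convergence exponent*

**Mathematics Subject Classification:** *47J20, 65K15, 47H05*

## 1 Introduction

The subject of this paper is the second-order cone coupled constrained variational inequality (SOCCCVI) problem. It asks for $x^*\in\Omega$ with $-g(x^*,x^*)\in\mathcal K$ such that

$$\langle F(x^*),y-x^*\rangle\ge0\quad\text{for all }y\in\Omega\text{ with }-g(x^*,y)\in\mathcal K.\tag{1.1}$$

Here $F:\Re^n\to\Re^n$, $g:\Re^n\times\Re^n\to\Re^m$, the set $\Omega$ is closed and convex, and $\mathcal K\subset\Re^m$ is a product of second-order cones $\{(p_1;\bar p):p_1\ge\|\bar p\|\}$.

Antipin [1] applied the augmented Lagrange method to symmetric coupled inequality constraints. Wang et al. [13, Theorem 4.1] extended it to (1.1) and obtained convergence without a rate. The method is a proximal method of multipliers in the sense of Rockafellar [11], so estimates for the proximal point algorithm apply to its residual $r_k$.

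Brézis and Lions [4] proved $r_k=O(k^{-1/2})$. Davis and Yin [5] improved this to $o(k^{-1/2})$ and showed that the exponent is optimal in Hilbert space. Gu and Yang [6] found the exact worst case for a prescribed number of steps. It has order $k^{-1/2}$ and is attained by a planar rotation whose angle depends on that number. Faster rates are known under error bounds [3] and for modified iterations [7]. For the unmodified method in the present generality, $o(k^{-1/2})$ is the best published estimate known to us.

We ask how slowly the method can run on one fixed problem. For $\ell\ge3$ and $d\ge7$, put

$$\varphi_{2\ell+1}(\lambda)=\lambda^{\ell-1},\quad\varphi_{2\ell+2}(\lambda)=\max\{\lambda^{\ell-1},\lambda^\ell-2\},\quad
\theta_d=\min_{\lambda\ge1}\frac{2+\lambda\varphi_d(\lambda)}{2+2\varphi_d(\lambda)},\tag{1.2}$$

and let $\theta_d=3/4$ for $d\le6$. For instance, $\theta_9\approx0.743$, $\theta_{21}\approx0.665$ and $\theta_{101}\approx0.550$. Under assumptions (A1)–(A3) below, which are those used in the proof in [13], Theorem 4.1 gives

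$$\limsup_{k\to\infty}\frac{\log(1/r_k)}{\log k}\ge\theta_{n+\kappa}.\tag{1.3}$$

The integer $\kappa\le m$ vanishes when the cone constraint is nondegenerate at the limit. In that case the number and sizes of the cones play no role. Theorem 5.2 shows that, for every $n\ge9$, the infimum of the left side of (1.3) over problems with $\kappa=0$ is exactly $\theta_n$. It also shows that the upper limit cannot be replaced by a lower limit when $n\ge3$.

Section 2 collects preliminaries, and Section 3 transforms the problem into a monotone inclusion. Section 4 proves the rate theorem, and Section 5 constructs the matching examples.

## 2 Preliminaries

Write $h(x)=g(x,x)$, and let $\nabla h$ be the transpose of the Jacobian $\mathcal Jh$. A mapping into $\Re^m$ is *$\mathcal K$-convex* if its inner product with each $p\in\mathcal K$ is convex. We assume the following.

- **(A1)** $\Omega$ is nonempty, closed and convex, and $F$ is continuous and monotone.
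- **(A2)** $g$ is differentiable, $g(x,y)=g(y,x)$, and $h$ and all $g(x,\cdot)$ are $\mathcal K$-convex.
- **(A3)** The KKT system (3.1) has a solution.

The statement of [13, Theorem 4.1] is less explicit, but its proof uses continuity of $F$, these convexity properties and a multiplier. Example 5.3 shows that solvability of (1.1) cannot replace (A3), even for convergence.

By symmetry, $\nabla h(x)=2\nabla_yg(x,x)$. Differentiable convex functions are $C^1$ and $\mathcal K$ spans $\Re^m$, so $h$ is $C^1$.

**Lemma 2.1** ([9, 10]). *Let $G$ be continuous and monotone on a nonempty closed convex subset $Z$ of a Euclidean space. Then $\mathcal T=G+N_Z$ is maximal monotone. If $\mathcal T$ has a zero and $\alpha>0$, the iterates $z_k=(I+\alpha\mathcal T)^{-1}z_{k-1}$ are uniquely defined and converge to a zero.*

**Lemma 2.2** ([8]). *A nonexpansive mapping from a subset of $\Re^n$ into $\Re^n$ has a nonexpansive extension to $\Re^n$.*

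**Lemma 2.3.** *Let $s\in\mathcal K$ and $\mathcal S=\operatorname{span}(\mathcal K\cap s^\perp)$. There is a constant $C$ with $\operatorname{dist}(p,\mathcal S)^2\le C\|p\|\langle p,s\rangle$ for all $p\in\mathcal K$.*

*Proof.* It suffices to treat one cone. If $s=0$, then $\mathcal S$ is the whole space. If $s$ is interior, then $\|p\|\le C\langle p,s\rangle$.

Otherwise, after scaling, $s=(1;\bar s)$ with $\|\bar s\|=1$, and $\mathcal S$ is spanned by $(1;-\bar s)$. With $t=\langle p,s\rangle\in[0,2p_1]$,
$$\operatorname{dist}(p,\mathcal S)^2=t^2/2+\|\bar p\|^2-\langle\bar p,\bar s\rangle^2\le t^2/2+p_1^2-\langle\bar p,\bar s\rangle^2\le3p_1t.\qquad\square$$

**Lemma 2.4.** *For $d\ge7$, we have $\beta<\theta_d$ if and only if*
$$(\beta-\lambda/2)\varphi_d(\lambda)<1-\beta\quad\text{for all }\lambda\ge1.\tag{2.1}$$
*The sequence $\theta_d$ is nonincreasing, lies in $(1/2,3/4]$, and satisfies $\theta_d=1/2+(\log d+O(1))/d$. For $d=2\ell+1\ge9$, we have $\theta_d<3/4$, and the minimizer $\lambda_\ell>1$ in (1.2) satisfies $\theta_d\lambda_\ell^{\ell-1}\ge1$.*

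*Proof.* Rearranging (1.2) gives (2.1). The quotient in (1.2) exceeds $1/2$ and equals $3/4$ at $\lambda=1$. Monotonicity follows from (2.1) and $\varphi_d\le\varphi_{d+1}$.

For $d=2\ell+1$, the derivative of the quotient has the sign of $\lambda^\ell+\ell\lambda-2(\ell-1)$. For $\ell\ge4$, this expression has a unique root $\lambda_\ell>1$, and $\theta_d=\ell\lambda_\ell/(2\ell-2)<3/4$. Bernoulli's inequality $\ell\lambda\le\lambda^\ell+\ell-1$ gives $\lambda_\ell^\ell\ge(\ell-1)/2$, so $\theta_d\lambda_\ell^{\ell-1}\ge\ell/4\ge1$.

Since also $\lambda_\ell^\ell\le\ell$, we have $\lambda_\ell=1+(\log\ell+O(1))/\ell$. This gives the asymptotic formula for odd $d$, and monotonicity gives it for even $d$. □

## 3 Transformation of the SOCCCVI Problem

The KKT system of (1.1) is

$$-F(x)-\tfrac12\nabla h(x)p\in N_\Omega(x),\qquad p\in\mathcal K,\quad-h(x)\in\mathcal K,\quad\langle p,h(x)\rangle=0.\tag{3.1}$$

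If $(x,p)$ satisfies (3.1), then $x$ solves (1.1). Indeed, every admissible $y$ satisfies
$$\langle F(x),y-x\rangle\ge-\langle\nabla_yg(x,x)p,y-x\rangle\ge-\langle p,g(x,y)-h(x)\rangle\ge0.$$

Introduce $z=(x,q)$ with $q=p/\sqrt2$, and put
$$G(z)=\Big(F(x)+\tfrac1{\sqrt2}\nabla h(x)q,\ -\tfrac1{\sqrt2}h(x)\Big),\qquad\mathcal T=G+N_{\Omega\times\mathcal K}.$$
Then (3.1) reads $0\in\mathcal T(z)$. The mapping $G$ is monotone on $\Omega\times\mathcal K$, because
$$\begin{aligned}\langle G(z)-G(z'),z-z'\rangle={}&\langle F(x)-F(x'),x-x'\rangle+\tfrac1{\sqrt2}\langle q,h(x')-h(x)-\mathcal Jh(x)(x'-x)\rangle\\&+\tfrac1{\sqrt2}\langle q',h(x)-h(x')-\mathcal Jh(x')(x-x')\rangle.\end{aligned}$$

**Definition 3.1.** At a feasible point $x^*$, put $A=\mathcal Jh(x^*)$ and $\mathcal S=\operatorname{span}(\mathcal K\cap h(x^*)^\perp)$. The *degeneracy* of the constraints at $x^*$ is
$$\kappa=\dim(\mathcal S\cap\ker A^\top).$$

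**Remark 3.2.** The equality $\kappa=0$ is the usual nondegeneracy condition for $-h(x)\in\mathcal K$; see [2]. It holds if $A$ is onto or if $-h(x^*)\in\operatorname{int}\mathcal K$. It imposes nothing on $F$ or $\Omega$.

## 4 The Augmented Lagrange Method and Its Rate

Fix $\alpha>0$ and $(x^0,p^0)\in\Omega\times\mathcal K$. The method of [13] is

$$\begin{aligned}x^{k+1}&\in\arg\min\{\tfrac12\|y-x^k\|^2+\alpha\mathcal M(x^{k+1},y,p^k)\mid y\in\Omega\},\\p^{k+1}&=\Pi_{\mathcal K}(p^k+\alpha h(x^{k+1})),\end{aligned}\tag{4.1}$$

where $\Pi_{\mathcal K}$ is the projection onto $\mathcal K$ and
$$\mathcal M(x,y,p)=\langle F(x),y-x\rangle+\tfrac1{2\alpha}\big(\|\Pi_{\mathcal K}(p+\alpha g(x,y))\|^2-\|p\|^2\big).$$

Since $\frac12\|\Pi_{\mathcal K}u\|^2=\max_{q\in\mathcal K}\{\langle q,u\rangle-\frac12\|q\|^2\}$, the function $\mathcal M$ is convex in $y$. Put
$$z_k=(x^k,p^k/\sqrt2),\qquad v_k=z_{k-1}-z_k,\qquad r_k=\|v_k\|/\alpha.$$
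The optimality conditions for the two lines of (4.1) are equivalent to $v_{k+1}\in\alpha\mathcal T(z_{k+1})$. In particular, $r_k$ bounds the KKT residual $\operatorname{dist}(0,\mathcal T(z_k))$. When $\Omega=\Re^n$, it also bounds the stopping quantity $\|F(x^k)+\nabla_yg(x^k,x^k)p^k\|$ of [13].

**Theorem 4.1.** *Assume (A1)–(A3). The iterates (4.1) are uniquely defined and converge to a KKT pair $(x^*,p^*)$, and $x^*$ solves (1.1). Let $\kappa$ be the degeneracy at $x^*$, and let $d=n+\kappa$.*

*(i) For every $\beta<\theta_d$, there is $\Lambda$, depending only on $d$ and $\beta$, such that for all sufficiently large $T$,*
$$r_k\le k^{-\beta}\quad\text{for some }k\in[T,T^\Lambda].$$
*Moreover, the indices with $r_k\le k^{-\beta}$ have upper density one.*

*(ii) Suppose also that $x^*\in\operatorname{int}\Omega$, and that $F$ is $C^1$ and $h$ is $C^2$ near $x^*$. Put $B=\mathcal JF(x^*)+\frac12\nabla^2\langle p^*,h\rangle(x^*)$. Then (i) holds with $d=\dim\ker(B+B^\top)+\kappa$.*

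The proof shows that a slow orbit must rotate, and that rotations of different frequencies occupy orthogonal planes. It then counts how often the available dimensions can be reused.

Existence and convergence of the iterates follow from Lemma 2.1. Denote the limit by $z^*$, and put $s^k=(p^k-p^{k-1})/\alpha-h(x^k)$. Then $s^k\in\mathcal K$ and $\langle s^k,p^k\rangle=0$. We allow the index $\infty$, with $z_\infty=z^*$, $v_\infty=0$, $p^\infty=p^*$ and $s^\infty=-h(x^*)$. Monotonicity of $G$ and $N_\Omega$ gives

$$D_{kk'}:=\langle v_k-v_{k'},z_k-z_{k'}\rangle\ge\tfrac\alpha2\big(\langle p^k,s^{k'}\rangle+\langle p^{k'},s^k\rangle\big)\ge0.\tag{4.2}$$

The choices $k'=k+1$ and $k'=\infty$ yield

$$\|v_{k+1}-v_k\|^2\le\|v_k\|^2-\|v_{k+1}\|^2,\qquad\|v_k\|^2\le\|z_{k-1}-z^*\|^2-\|z_k-z^*\|^2.\tag{4.3}$$

For four indices $k,j,k',j'$, let $\mathcal D=D_{kk'}+D_{kj'}+D_{jk'}+D_{jj'}$. Expanding $D_{kj'}+D_{jk'}-D_{kk'}-D_{jj'}$ and using (4.2), we get

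$$|\langle v_k-v_j,z_{k'}-z_{j'}\rangle+\langle z_k-z_j,v_{k'}-v_{j'}\rangle|\le\mathcal D,\qquad|\langle p^k-p^j,s^{k'}-s^{j'}\rangle|\le2\mathcal D/\alpha.\tag{4.4}$$

A *window* is a set $W=\{a+1,\dots,a+L\}$ with $\sigma:=\|v_{a+1}\|>0$. Its *radius* is $R=\|z_a-z^*\|$. Let $W'$ be a window equal to $W$ or lying after it, with data marked by primes. Write $\mathbb E$ for the mean over independent indices $k\in W$ and $k'\in W'$. Telescoping the inequality $2\langle v_k,z_k-y\rangle\le\|z_{k-1}-y\|^2-\|z_k-y\|^2$ in each window gives

$$\mathbb ED_{kk'},\ \mathbb ED_{k\infty},\ \mathbb ED_{k'\infty}\le4\delta,\qquad\delta:=R^2/\min\{L,L'\}.\tag{4.5}$$

Extend $(v_k)_{k\in W}$ periodically as
$$\tilde v_k=\sigma\sum_\omega\hat v(\omega)e^{\mathrm i\omega k},\qquad\omega\in(2\pi/L)\mathbb Z\cap(-\pi,\pi].$$
For $H\in\{\pm2,\pm4,\pm8,\dots\}$, define a frequency band and a positive semidefinite matrix by
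$$\mathcal B_H=\{\omega:1\le H\omega<2\},\qquad V_H=\sum_{\omega\in\mathcal B_H}\hat v(\omega)\hat v(\omega)^*.$$
Then $V_{-H}=\overline{V_H}$ and $\sum_H\operatorname{tr}V_H\le1$. We call $H,H'$ *neighbours* if $H'/H\in\{1/2,1,2\}$.

For a lag $|H|\le L$, set
$$Y_k=\tilde v_{k+1}+\dots+\tilde v_{k+|H|},\qquad U_k=\tilde v_k-\tilde v_{k+|H|}.$$
Always $\|Y_k\|\le\sigma|H|$ and $\|U_k\|\le2\sigma$. Call $k\in W$ *regular* if $k+|H|\in W$. In that case $Y_k=z_k-z_{k+|H|}$ and $U_k=v_k-v_{k+|H|}$. The fraction of irregular indices is $|H|/L$.

The Fourier multipliers of $U$ and $Y$ at $\omega\neq0$ are $\mathfrak m(\omega)=1-e^{\mathrm i|H|\omega}$ and $\mathfrak m(\omega)\psi(\omega)$, where $\psi(\omega)=-\frac12+\frac{\mathrm i}2\cot\frac\omega2$. On $\mathcal B_{\pm H}$, we have $|\mathfrak m|\ge0.9$ and $|\psi|\ge|H|/2$. Hence

$$\mathbb E\,U_kU_k^\top\succeq0.8\,\sigma^2(V_H+V_{-H}),\qquad\mathbb E\,Y_kY_k^\top\succeq0.2\,\sigma^2H^2(V_H+V_{-H}).\tag{4.6}$$

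**Lemma 4.2.** *Suppose that $|H|\le L$, $|H'|\le L'$, and $H,H'$ are not neighbours. With $\bar H=\max\{|H|,|H'|\}$ and an absolute constant $C$,*
$$\operatorname{tr}(V_HV'_{H'})\le C\Big(\frac{\delta}{\sigma\sigma'\bar H}+\frac{|H|}L+\frac{|H'|}{L'}\Big).$$

*Proof.* Let $Q_{kk'}=(\langle U_k,Y'_{k'}\rangle+\langle Y_k,U'_{k'}\rangle)/(\sigma\sigma'\bar H)$. Then $|Q_{kk'}|\le4$. Applying (4.4) and (4.5) to the regular indices bounds $\mathbb EQ_{kk'}^2\le4\mathbb E|Q_{kk'}|$ by the right side of the assertion.

For $\omega\in\mathcal B_H$ and $\omega'\in\mathcal B'_{H'}$, the coefficient of $e^{\mathrm i(\omega k-\omega'k')}$ in $Q_{kk'}$ is
$$\bar H^{-1}\mathfrak m(\omega)\overline{\mathfrak m'(\omega')}\big(\psi(\omega)+\overline{\psi(\omega')}\big)\hat v'(\omega')^*\hat v(\omega).$$
Since $|\omega|,|\omega'|<1$ and $H,H'$ are not neighbours,
$$|\psi(\omega)+\overline{\psi(\omega')}|\ge\frac{|\sin\frac{\omega-\omega'}2|}{2|\sin\frac\omega2\sin\frac{\omega'}2|}\ge\frac12\Big|\frac1\omega-\frac1{\omega'}\Big|\ge\frac{\bar H}8.$$
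Parseval's identity therefore gives $\mathbb EQ_{kk'}^2\ge c\sum_{\omega,\omega'}|\hat v'(\omega')^*\hat v(\omega)|^2=c\operatorname{tr}(V_HV'_{H'})$, where the sum is over the two bands. □

**Lemma 4.3.** *Let $1/2<\beta_0<3/4$. There are $c,C>0$ such that, for every large $N$ with $r_{2N}\ge(2N)^{-\beta_0}$, some window $W\subset(N,2N]$ and some power of two $H$ satisfy*
$$L\ge\frac{cN}{\log N},\qquad\min_{k\in W}\|z_k-z^*\|\ge\frac R2,\qquad\operatorname{tr}V_H\ge c,\qquad\frac{\sqrt N}{\log N}\le H\le\frac{CR}\sigma.$$

*Proof.* By (4.3), both factors of $\pi_k=\|v_{k+1}\|\|z_k-z^*\|$ are nonincreasing, and $\pi_{2N-1}\ge\|v_{2N}\|^2$. Thus $\pi_N/\pi_{2N-1}\le N^2$ for large $N$. With $L=\lfloor(N-1)/\lceil2\log_2N\rceil\rfloor$, some $a$ with $N\le a\le 2N-1-L$ satisfies $\pi_{a+L}\ge\pi_a/2$. On this window, $\|z_k-z^*\|\ge R/2$ and $\|v_k\|\ge\sigma/2$. In particular, $\sum_\omega\|\hat v(\omega)\|^2\ge1/4$.

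By (4.3), with one additional term for the periodic extension,
$$\sum_\omega|1-e^{\mathrm i\omega}|^2\|\hat v(\omega)\|^2\le5/L.$$
So the frequencies $|\omega|\ge\log N/\sqrt N$ carry mass $o(1)$.

Next use the lag $H_0=\lceil N^{\beta_0}\log N\rceil$. The multiplier of $Y$ has modulus at least $H_0/2$ on $|\omega|\le1/H_0$. These frequencies therefore carry mass at most $16R^2/(\sigma H_0)^2+4H_0/L=o(1)$.

Let $V$ be the sum of the $O(\log N)$ matrices $V_H$ with $\sqrt N/\log N\le|H|\le2H_0$. For large $N$, we have $\operatorname{tr}V\ge1/5$. By Lemma 4.2, a pair of non-neighbours contributes $O((N^{2\beta_0-3/2}+N^{\beta_0-1})\log^2N)$ to $\operatorname{tr}V^2$. Consequently,
$$\frac1{25(n+m)}\le\operatorname{tr}V^2\le3\max_H\operatorname{tr}V_H+o(1),$$
with the maximum over the same range. Choose a positive maximizing $H$. Then (4.6) gives $c\le4R^2/(\sigma H)^2+H/L$, and so $H\le CR/\sigma$. □

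We now pass to logarithmic scales, a device also used in the parametric geometry of numbers [12]. Fix $1/2<\beta_0<3/4$ and $\Lambda_0>1$. Suppose that, along a sequence $T\to\infty$,

$$r_k>k^{-\beta_0}\quad\text{for all }k\in[T,T^{\Lambda_0+1}].\tag{4.7}$$

For each $t\in\mathcal I=\mathbb Q\cap[1,\Lambda_0]$, apply Lemma 4.3 with $N=\lceil T^t\rceil$. Along a diagonal subsequence, the resulting data satisfy
$$L_t=T^{t+o(1)},\quad\sigma_t=T^{-f(t)+o(1)},\quad R_t=T^{-\gamma(t)+o(1)},\quad H_t=T^{w(t)+o(1)}.$$
The function $\gamma$ is nonnegative and nondecreasing. With $P(t)=t-f(t)+2\gamma(t)$, we have

$$w(t)\ge t/2,\qquad\gamma(t)+w(t)\le f(t)\le\beta_0t,\qquad f(t)-w(t)<P(t).\tag{4.8}$$

The last inequality follows from $\beta_0-1/2<1-\beta_0$.

**Lemma 4.4.** *Assume (4.7), and let $d$ be at least the integer specified in Theorem 4.1, in either part. Let $u_1<\dots<u_r$ in $\mathcal I$ have distinct values of $w$. Suppose that $\tau\le P(u_a)$ for all $a$, and that $f(u_a)-w(u_a)<\tau$ for $a\ge2$. Then $2r\le d$. If $2r=d$, then*

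$$\gamma(t)\ge\min\{\tau,\ f(t)-\max_aw(u_a)\}\quad\text{for all }t\in\mathcal I,\ t\ge u_r.\tag{4.9}$$

*Proof.* Index the data at $u_a$ by $a$, and put $\varrho_a=\sigma_aH_a$. Pass to a subsequence on which $V_{H_a}\to Z_a$ and $\varrho_a^{-2}\mathbb E\,Y_k^a(Y_k^a)^\top\to C_a$. For $a\le b$, the number $\delta_{ab}$ of (4.5) satisfies

$$\delta_{ab}/(\sigma_a\varrho_b)=T^{-P(u_a)+f(u_b)-w(u_b)+o(1)}\to0.\tag{4.10}$$

Also $H_a/L_a\to0$. By Lemma 4.2, the $2r$ nonzero matrices $Z_a,\overline{Z_a}$ have mutually orthogonal ranges. By (4.6), the sum $E$ of the ranges of the real matrices $C_a$ has dimension at least $2r$.

Suppose that the inequality in (4.9) fails at some $t$. Add an index $*$, using the window at $t$ and the pairs $(k,\infty)$. Thus $Y_k^*=z_k-z^*$ and $U^*_k=v_k$, all indices count as regular, and we put $\varrho_*=R_t$. The corresponding limit $C_*$ has trace at least $1/4$. The failure of (4.9) gives
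$$\delta_{a*}=o(\sigma_a\varrho_*),\qquad\sigma_tH_a=o(\varrho_*).$$
By (4.4) and (4.5), the bounded quantity $|\langle U_k^a,Y_{k'}^*\rangle|/(\sigma_a\varrho_*)$ has mean, and hence mean square, tending to zero. By (4.6), the range of $C_*$ is orthogonal to the $2r$ ranges above. Adding it to $E$ gives $\dim E\ge2r+1$.

It remains to prove that $\dim E\le d$, whether or not $*$ is present. For all indices $a,b$, including $*$, we have $\sigma_a=o(\varrho_a)$ and $\delta_{ab}=o(\varrho_a\varrho_b)$, where $\delta_{ab}$ is computed with the earlier window first.

Lemma 2.3, (4.2) and (4.5) give $\mathbb E\operatorname{dist}(p^k,\mathcal S)^2=o(\varrho_a^2)$ on window $a$. Since $p^*\in\mathcal S$, every $\xi=(\xi_x,\xi_q)\in E$ has $\xi_q\in\mathcal S$.

For a regular index $k'$ of window $b$ and its partner $j'$, continuous differentiability of $h$ gives, uniformly,
$$s^{k'}-s^{j'}=-A(x^{k'}-x^{j'})+o(\varrho_b).$$
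By the second inequality in (4.4), the bounded quantity $\langle(Y_k^a)_q,A(Y_{k'}^b)_x\rangle/(\varrho_a\varrho_b)$ tends to zero in mean square. This holds for all $a,b$, so

$$\langle\xi_q,A\xi'_x\rangle=0\quad\text{for all }\xi,\xi'\in E.\tag{4.11}$$

Let $E_x$ and $E_q$ be the two projections of $E$. Then $E_x\perp A^\top E_q$ and $\dim A^\top E_q\ge\dim E_q-\kappa$. Hence $\dim E\le\dim E_x+\dim E_q\le n+\kappa$.

Under the hypotheses of (ii), the $x$-component of $v_k$ equals that of $\alpha G(z_k)$ for large $k$. Linearizing and using $U^a_k=o(\varrho_a)$ gives $B\xi_x+A^\top\xi_q/\sqrt2=0$ on $E$. By (4.11), $\langle B\xi_x,\xi_x\rangle=0$. Since $B+B^\top\succeq0$, it follows that $E_x\subset\ker(B+B^\top)$. Moreover, $\xi_x=0$ forces $\xi_q\in\mathcal S\cap\ker A^\top$. Thus $\dim E\le\dim\ker(B+B^\top)+\kappa$. □

*Proof of Theorem 4.1.* The derivative computed in Lemma 2.4 gives $\theta_7=3/4$, so we may replace $d$ by $\max\{d,7\}$. Write $d=2\ell+1$ or $d=2\ell+2$, with $\ell\ge3$. We prove the assertion for an arbitrary exponent $\beta_0\in(1/2,\theta_d)$.

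Choose $\beta\in(\beta_0,\theta_d)$, and put $\varepsilon=(\beta-\beta_0)/2$. By (2.1) and compactness, there is $\eta>1$ such that, for all $\mu\in[1,2\beta]$,

$$\eta(\beta-\mu/2)\mu^{\ell-1}\le1-\beta,\tag{4.12}$$
$$\eta(\beta-\mu/2)\mu^\ell\le1-\beta+2(\beta-\mu/2)\quad\text{if }d\text{ is even}.\tag{4.13}$$

Choose an integer $J$ with $J\log\eta>\ell\log(2/\varepsilon)$, and let $\Lambda_0=2^{J+1}$. If the assertion fails for $\Lambda=\Lambda_0+1$, then (4.7) holds. We derive a contradiction.

*Step 1: successive frequencies.* Put $e_0=t_1=1$. Given $t_j$, let $w_j=w(t_j)$ and
$$\bar e=\sup\{t\in\mathcal I:w(t)\le w_j\}\in[t_j,2w_j].$$
Choose $e_j,t_{j+1}\in\mathcal I$ close enough to $\bar e$ that
$$t_j\le e_j\le\bar e<t_{j+1},\qquad w(e_j)\le w_j,\qquad\beta_0t_{j+1}\le(\beta-\varepsilon)e_j.$$
Then $w_{j+1}>w_j$ and $e_j/2\le w_j<\beta e_{j-1}$. Thus $e_j\le(3/2)^j$, and these choices are possible for $j\le J$. By (4.8), the number $\rho_j=\beta e_{j-1}-w_j$ satisfies

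$$\gamma(t_j)+\varepsilon\le f(t_j)-w_j+\varepsilon\le\rho_j\le\beta e_{j-1}-e_j/2.\tag{4.14}$$

*Step 2: intervals of bounded overlap.* Starting from $a_0=0$, define numbers $a_j$ and intervals $I_j=(b_j,P_j]$ recursively.

- **Case A.** No $\tau>\rho_j$ lies in $\ell$ of the intervals $I_1,\dots,I_{j-1}$. Put $a_j=a_{j-1}$, $b_j=\rho_j$ and $P_j=(1-\beta)e_j+2a_j$.
- **Case B.** Such a $\tau$ exists. Let $a_j=b_j$ be the largest one, and put $P_j=\min\{(1-\beta)e_j+2a_j,\ e_j-w_j\}$.

By construction, no point lies in $\ell+1$ intervals. We show by induction that Case B occurs only for even $d$, and that

$$P_j\le P(e_j),\qquad a_j\le\gamma(t_{j+1}).\tag{4.15}$$

Recall that $P(t)\ge(1-\beta)t+2\gamma(t)$. In Case A, (4.15) follows from $a_{j-1}\le\gamma(t_j)$ and the monotonicity of $\gamma$.

In Case B, let $a_j\in I_{i_1}\cap\dots\cap I_{i_\ell}$ with $i_1<\dots<i_\ell<j$. The function $w$ is strictly increasing along the $\ell+1$ times
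$$e_{i_1}<t_{i_2}<\dots<t_{i_\ell}<t_j.$$
By (4.15) for $i_1$, we have $P\ge P_{i_1}\ge a_j$ at all of them. By (4.14), we have $f-w<a_j$ at all but possibly the first. Lemma 4.4 therefore gives $d=2\ell+2$ and
$$\gamma(t)\ge\min\{a_j,f(t)-w_j\}\qquad(t\ge t_j).$$
At $t=t_{j+1}$, (4.8) gives $\gamma(t)<f(t)-w_j$, so $\gamma(t_{j+1})\ge a_j$. At $t=e_j$, the two alternatives give $P(e_j)\ge(1-\beta)e_j+2a_j$ and $P(e_j)\ge e_j-w_j$, respectively. This proves (4.15).

It follows that $a_{j-1}\le\rho_j$ and $0\le a_j\le(\beta-\frac12)e_j$. In particular, $b_j\ge\varepsilon$ and $0<P_j\le e_J$.

*Step 3: a lower bound for their lengths.* Put $\Phi_j=\beta e_j-a_j\ge e_j/2$. We claim that

$$P_j/b_j\ge\eta(\Phi_j/\Phi_{j-1})^\ell.\tag{4.16}$$

In Case B, write $a_j=(\beta-\mu/2)e_j$ and $w_j=ye_j$, where $\mu\in[1,2\beta)$ and $y\in[1/2,\beta]$. Then $\Phi_j=\mu e_j/2$ and $\Phi_{j-1}\ge w_j$. It suffices to show that
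$$(2y)^\ell P_j/e_j\ge\eta(\beta-\mu/2)\mu^\ell.$$
For the first entry of the minimum defining $P_j$, this follows from (4.13). For the second, $(1-y)(2y)^\ell$ increases on $[1/2,3/4]$, so (4.12) gives
$$(1-y)(2y)^\ell\ge\tfrac12\ge2\beta(1-\beta)\ge\mu(1-\beta)\ge\eta(\beta-\mu/2)\mu^\ell.$$

In Case A, put $\lambda=e_j/e_{j-1}\in[1,2\beta)$, $\rho=\beta-\lambda/2$ and $a=a_j/e_{j-1}\in[0,\rho]$. By (4.14), it suffices to show that
$$\Psi(a):=\log\frac{(1-\beta)\lambda+2a}{\rho}+\ell\log\frac{\beta-a}{\beta\lambda-a}\ge\log\eta.$$
At $a=0$ this is (4.12) with $\mu=\lambda$. That settles odd $d$, for which all $a_j$ vanish. For even $d$, the inequality at $a=\rho$ is (4.13) with $\mu=2\beta-2\rho/\lambda\in[\lambda,2\beta)$. Since $\lambda\ge1$, the function $\Psi$ is concave on $[0,\rho]$. Hence (4.16) holds.

*Step 4: conclusion.* Integrate the overlap bound against $d\tau/\tau$ and use (4.16):
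$$J\log\eta+\ell\log(e_J/2)\le\sum_{j=1}^J\log(P_j/b_j)\le\ell\log(e_J/\varepsilon).$$
This contradicts the choice of $J$.

Finally, let $0<\beta<\beta'<\theta_d$. We have shown that $r_k\le k^{-\beta'}$ for infinitely many $k$. For each such $k$, monotonicity gives $r_j\le j^{-\beta}$ whenever $k\le j\le k^{\beta'/\beta}$. This proves the density statement. □

## 5 Extremal Examples

The building block is the slow rotation that appears in [5, 6]. As in [6], we prescribe an orbit and then interpolate an operator. The new feature is that finitely many planes are reused infinitely often. The notation of this section is independent of the preceding proof.

**Lemma 5.1.** *Let $\nu\ge1$ be an integer, $1/2<\beta<1$, $\lambda>1$, $1/\lambda\le\mu\le1$ and $\zeta:=\beta\mu-1/2>0$. Let either $n=2\nu+1$ and $\chi=0$, or $n=2\nu\ge6$ and $\chi=\zeta\lambda$. Suppose that*

$$\zeta\lambda^\nu>1-\beta+2\chi,\qquad\beta\mu\lambda^\nu>1+\chi.\tag{5.1}$$

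*Put $N_j=\exp(\lambda^j)$. For every small $\varepsilon>0$, there are $c>0$ and a sequence $x_k\to0$ in $\Re^n$ whose steps $v_k=x_{k-1}-x_k$ satisfy, for all large indices,*

$$\langle v_k-v_{k'},x_k-x_{k'}\rangle\ge c\|v_k-v_{k'}\|^2,\tag{5.2}$$
$$\|v_k\|\ge ck^{-\beta-\varepsilon}\quad\text{whenever }N_j^\mu/2\le k\le N_j.\tag{5.3}$$

*Proof.* All indices are taken large. The constants $c,C$ may depend on $\varepsilon$, but those in exponents $O(\varepsilon)$ do not. Let $\hat k$ be the least power of two not below $k$. Put $\omega_j=N_j^{-1/2}$ and $M_j=N_j^\mu$, and let $E_j$ be the least power of two not below $N_j^{1+\varepsilon}$.

*Construction.* Stage $j$ consists of the indices $E_{j-\nu}<k\le E_j$ and takes place in the complex plane numbered $j\bmod\nu$. By (5.1), $E_{j-\nu}<M_j/2$ for small $\varepsilon$. Start this stage from $w_{E_{j-\nu}}=N_j^{-\zeta}=M_j^{-\beta}/\omega_j$, and set
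$$b_k=\frac\beta{k+M_j}+\frac\varepsilon{\hat k},\quad\gamma_k=\mathrm i\omega_j+\omega_j^2+b_k,\quad w_k=\frac{w_{k-1}}{1+\gamma_k},\quad u_k=\gamma_kw_k.$$
The partial sums of $u_k=w_{k-1}-w_k$ within stage $j$ are bounded by $2N_j^{-\zeta}$. Hence, in each plane, $y_k=\sum_{i>k}u_i$ is well defined and tends to zero.

If $n$ is odd, add a real component with one infinite stage, a positive initial value, $\omega=0$, $\gamma_k=b_k=\varepsilon/\hat k$ and $y_k=w_k$. Let $x_k$ collect all the components $y_k$.

*Sizes.* We have
$$(1+b_k)^2(1+\omega_j^2)\le|1+\gamma_k|^2\le(1+b_k)^2(1+4\omega_j^2).$$
Multiplying these inequalities over stage $j$ gives

$$\begin{aligned}\omega_j|w_k|&\le C(k+M_j)^{-\beta}(1+\omega_j^2)^{-(k-E_{j-\nu})/2},\\\omega_j|w_k|&\ge ck^{-\varepsilon}(k+M_j)^{-\beta}\qquad(k\le N_j).\end{aligned}\tag{5.4}$$

This proves (5.3). It also shows that $|u_k|\le Ck^{-\beta}$, and that $|w_k|\le C\exp(-cN_j^\varepsilon)$ for $E_j/2\le k\le E_j$.

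Put $\varrho_j=N_j^{-\zeta\lambda^\nu}$ and $\sigma_j=N_j^{-\beta\mu\lambda^\nu}+\varrho_j/E_j$. In the plane of stage $j$, we then have

$$|y_k|\le C\varrho_j,\qquad|u_k|\le C\sigma_j\qquad\text{for all }k\ge E_j/2.\tag{5.5}$$

During stage $j$, the difference $y_k-w_k$ is a constant of size $O(\varrho_j)$.

Let $R_k$ be the largest $|w_k|$ among the components. For $k$ in stage $j$, we have $R_k\ge cN_j^{-\chi-O(\varepsilon)}$. For odd $n$, the real component gives this bound. For even $n$, apply (5.4) to stage $j$ if $k\le M_j$, and to stage $j+1$ otherwise. In the latter case $E_{j+1-\nu}<k\le N_{j+1}$ because $\nu\ge3$ and $\varepsilon$ is small, and $M_{j+1}\ge N_j$.

By (5.1), for small $\varepsilon$ and uniformly for $k$ in stage $j$,

$$\varrho_jE_j^{1-\beta}=o(R_k^2),\qquad\sigma_jE_j=o(R_k).\tag{5.6}$$

*Monotonicity.* For $k<k'$, let $\Delta$ denote the value at $k$ minus the value at $k'$. Put $\tau=\min\{k'-k,k\}/k^2$ if $\hat k\ne\widehat{k'}$, and $\tau=0$ otherwise. We claim that every component satisfies

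$$\langle\Delta u,\Delta y\rangle\ge c|\Delta u|^2+\big(c|w_k|^2-o(R_k^2)\big)\tau,\tag{5.7}$$

uniformly in $k'$ as $k\to\infty$. Summing over the components then proves (5.2), because one of them has $|w_k|=R_k$.

Suppose first that $k,k'$ belong to the same stage, with frequency $\omega$. Then $\Delta y=\Delta w$ and
$$\langle\Delta u,\Delta y\rangle=\Big(\omega^2+\frac{b_k+b_{k'}}2\Big)|\Delta w|^2+\frac{b_k-b_{k'}}2\big(|w_k|^2-|w_{k'}|^2\big).$$
We have $\Delta u=\gamma_k\Delta w+(b_k-b_{k'})w_{k'}$ and $|\gamma_k|^2\le C(\omega^2+b_k)$. Also,
$$b_k|w_{k'}|^2\le2b_{k+1}|w_{k'}|^2\le|w_k|^2-|w_{k'}|^2.$$
Hence $\langle\Delta u,\Delta y\rangle\ge c|\Delta u|^2$. If $\hat k\ne\widehat{k'}$, then in addition $b_k-b_{k'}\ge\varepsilon/(4k)$ and $|w_k|^2-|w_{k'}|^2\ge ck\tau|w_k|^2$. This gives (5.7).

Now let $k$ belong to stage $j$ and let $k'>E_j$, so that $\hat k\ne\widehat{k'}$. If $k'\le2k$, then $k>E_j/2$. By (5.5) and (5.6), $|w_k|=o(R_k)$ and
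$$|\langle\Delta u,\Delta y\rangle|+|\Delta u|^2\le C\sigma_j^2(k'-k)=o(R_k^2)\tau.$$
Thus (5.7) holds.

If $k'>2k$, then $\tau=1/k$ and
$$\langle\Delta u,\Delta y\rangle\ge\langle u_k,w_k\rangle-Ck^{-\beta}\varrho_j-C\sigma_j(R_k+\varrho_j).$$
The first term equals $(\omega_j^2+b_k)|w_k|^2$, which is at least $c|u_k|^2+c|w_k|^2/k$. By (5.6), the other terms and $|u_{k'}|^2$ are $o(R_k^2)/k$. This proves (5.7) in the last case. □

**Theorem 5.2.** *Let $\Omega$ be closed and convex, let $g$ satisfy (A2), and let $\alpha>0$. Suppose that some $x^\circ\in\operatorname{int}\Omega$ has $-h(x^\circ)\in\operatorname{int}\mathcal K$. In each case below, there are a Lipschitz monotone mapping $F$ and a starting point for which (4.1) converges to the KKT pair $(x^\circ,0)$, where $\kappa=0$, with the stated residuals.*

*(i) If $n\ge9$ and $\beta'>\theta_n$, then $r_k\ge k^{-\beta'}$ for all large $k$.*

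*(ii) If $n\ge3$ and $\beta'>1/2$, then $r_k\ge k^{-\beta'}$ for infinitely many $k$.*

*Proof.* For (i), choose $\theta_n<\beta<\min\{\beta',3/4\}$. We use $\mu=1/\lambda$, so that the ranges in (5.3) cover all large $k$.

If $n=2\ell+1$, take $\nu=\ell$ and $\lambda=\lambda_\ell$. Then (5.1) reads $(\beta-\lambda/2)\lambda^{\ell-1}>1-\beta$ and $\beta\lambda^{\ell-1}>1$. Both inequalities follow from Lemma 2.4.

If $n=2\ell+2$, choose $\lambda\ge1$ with $(\beta-\lambda/2)\varphi_n(\lambda)>1-\beta$. If $\varphi_n(\lambda)=\lambda^{\ell-1}$, then $\beta>\theta_{n-1}$, and we append a zero coordinate to the sequence for $n-1$. Otherwise $\lambda^\ell\ge3$, and we take $\nu=\ell+1$. Now $\chi=\beta-\lambda/2\in(0,1/4)$, and (5.1) holds because
$$\chi\lambda^\ell>1-\beta+2\chi,\qquad\beta\lambda^\ell>3/2>1+\chi.$$

For (ii), take $1/2<\beta<\min\{\beta',1\}$, $\nu=\mu=1$ and $\lambda$ large, and append $n-3$ zero coordinates.

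In either case, apply Lemma 5.1 with $\varepsilon<\beta'-\beta$. By (5.2), the assignment $x_k\mapsto x_k-2cv_k$ is well defined and nonexpansive on a tail of the sequence. Extend it to a nonexpansive mapping $S$ by Lemma 2.2, and put
$$F(x^\circ+x)=\frac{x-S(x)}{2c\alpha}.$$
This mapping is Lipschitz and monotone. It satisfies $\alpha F(x^\circ+x_k)=v_k$ and, by continuity, $F(x^\circ)=0$.

For large $k$, we have $x^\circ+x_k\in\Omega$ and $-h(x^\circ+x_k)\in\mathcal K$. Hence a tail of $(x^\circ+x_k,0)$ is an orbit of (4.1). The lower bounds follow from (5.3), since $\beta+\varepsilon<\beta'$ absorbs the constants and the shift of index. □

The last example shows that (A3) cannot be omitted.

**Example 5.3.** Let $\Omega=\Re^2$, let $\mathcal K$ be the second-order cone in $\Re^3$, and put
$$F\equiv(0,1),\qquad g(x,y)=-(x_1+y_1,\ x_1+y_1,\ x_2+y_2).$$
Assumptions (A1) and (A2) hold. The point $0$ solves (1.1), since its admissible set is $\{y:y_1\ge0,\ y_2=0\}$. The method gives
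$$x^k-x^{k-1}=\alpha(p_1^k+p_2^k,\ p_3^k-1).$$
If $x^k$ converged, we would have $p_3^k\to1$ and $\|p^k\|=O(k)$. Since $p^k\in\mathcal K$, it would follow that $p_1^k+p_2^k\ge(p_3^k)^2/(2p_1^k)\ge c/k$ for large $k$. Then $x_1^k\to\infty$, a contradiction.

## 6 Conclusions

Under (A1)–(A3), the residual of the augmented Lagrange method cannot stay above $k^{-\beta}$ for any $\beta<\theta_{n+\kappa}$. For nondegenerate constraints, the threshold (1.2) is exact in every dimension $n\ge9$. For smooth data and a limit interior to $\Omega$, the guaranteed exponent depends only on two kernel dimensions. We have not determined the exact threshold for $n\le8$, for $\kappa>0$ or for the smooth subclass, nor the behaviour at the endpoint $\beta=\theta_n$.

## References

[1] A.S. Antipin, Solution methods for variational inequalities with coupled constraints, *Comput. Math. Math. Phys.* 40 (2000), 1239–1254.

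[2] J.F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*, Springer, New York, 2000.

[3] J.M. Borwein, G. Li and M.K. Tam, Convergence rate analysis for averaged fixed point iterations in common fixed point problems, *SIAM J. Optim.* 27 (2017), 1–33.

[4] H. Brézis and P.-L. Lions, Produits infinis de résolvantes, *Israel J. Math.* 29 (1978), 329–345.

[5] D. Davis and W. Yin, Convergence rate analysis of several splitting schemes, in: *Splitting Methods in Communication, Imaging, Science, and Engineering*, Springer, Cham, 2016, 115–163; arXiv:1406.4834.

[6] G. Gu and J. Yang, Optimal nonergodic sublinear convergence rate of proximal point algorithm for maximal monotone inclusion problems, arXiv:1904.05495.

[7] D. Kim, Accelerated proximal point method for maximally monotone operators, *Math. Program.* 190 (2021), 57–87.

[8] M.D. Kirszbraun, Über die zusammenziehende und Lipschitzsche Transformationen, *Fund. Math.* 22 (1934), 77–108.

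[9] R.T. Rockafellar, On the maximality of sums of nonlinear monotone operators, *Trans. Amer. Math. Soc.* 149 (1970), 75–88.

[10] R.T. Rockafellar, Monotone operators and the proximal point algorithm, *SIAM J. Control Optim.* 14 (1976), 877–898.

[11] R.T. Rockafellar, Augmented Lagrangians and applications of the proximal point algorithm in convex programming, *Math. Oper. Res.* 1 (1976), 97–116.

[12] W.M. Schmidt and L. Summerer, Parametric geometry of numbers and applications, *Acta Arith.* 140 (2009), 67–91.

[13] B. Wang, L. Wang, J. Sun, Y. Sun and Y. Yuan, An augmented Lagrange method for the second-order cone coupled constrained variational inequality problem, *Pac. J. Optim.* 20 (2024), 119–133.
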